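\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\T}{\intercal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bs}{\bar{\sigma}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\newcommand{\wt}[1]{\widetilde{\mathbf{#1}}}
\newcommand{\wh}[1]{\widehat{\mathbf{#1}}}

\begin{document}
\title{Nearly Tight Bounds on the Amplification of Compression Errors in the Robust Compressed Push-Pull Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust compressed push-pull method (RCPP) of Liao, Li and Pu converges linearly over directed networks when the squared compression error has a relative part $C\|\m x\|^2$ and an absolute part $\sigma^2$. The known bounds on the effect of the absolute part blow up as the spectral gap closes. We bound its effect on the decision variables in terms of the number of agents $n$, with no dependence on the weights. Suppose that the objective is smooth and satisfies the Polyak-\L{}ojasiewicz condition, that $C\le 1/2$, that the step-sizes are small, and that the scale starts large and decays slowly. The consensus step-size $\gamma$ of the decision variables only needs to be below an absolute constant. Then the consensus error is $O(n^{1+O(\gamma\sqrt C)}\ln^2 n)$ times the scaled absolute error, and the compressor inputs for the decision variables are $O(1+\gamma n^{O(\gamma\sqrt C)}\ln n)$ times $\sigma$. On a directed cycle, a worst-case compressor attains the factors $\Omega(n)$ and $\Omega(1+\gamma n^{\Omega(\gamma\sqrt C)}\ln n)$. Thus, at fixed $\gamma$, absolute errors alone require a logarithmic dynamic range, and adding any fixed relative error makes the range polynomial. As a main tool, we prove that the distribution of any lazy Markov chain on $n$ states travels a total distance of $O(n\ln^2 n)$, however slowly the chain mixes.
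\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization, absolute compression error, dynamic scaling, directed graph, lower bound, Markov chain.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{onsider} $n\ge2$ agents that cooperate to solve
\begin{equation}\label{problem}
\min_{\m x\in\RR^p}~f(\m x):=\frac1n\sum_{i=1}^n f_i(\m x),
\end{equation}
where $f_i$ is known only to agent $i$ and the agents exchange compressed messages over a directed network. We ask by how much the network can amplify the compression errors.

With exact messages, the Push-Pull/AB method \cite{Xin,Pu} solves smooth strongly convex instances of \eqref{problem} at a linear rate. Relative compression errors can be handled by compressing differences \cite{Choco,CPP}. Absolute errors can be handled by dividing each message by a decaying scale $s_k$ \cite{LiFu,Kajiyama,Xiong}, and errors of both kinds were considered in \cite{Michelusi}. Liao, Li and Pu \cite{RCPP} combined the two techniques in the robust compressed push-pull method (RCPP). They proved that its mean squared errors are $O(s_k^2)$ on general directed networks under the Polyak-\L{}ojasiewicz (PL) condition. A later version \cite{RCPP2} also treats general nonconvex objectives.

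The constants in these bounds matter in an implementation. The ratio of the consensus error to $s_k$ is the precision lost to the network. The ratio of the transmitted differences to $s_k$ is the range that the compressor must cover. In \cite{RCPP,RCPP2}, both are controlled through a contraction factor $\theta_R$, which is at most the spectral gap, and a norm equivalence constant $\delta_{R,2}$. For example, the coefficient of $\sigma^2$ in \cite[Remark 4]{RCPP2} contains $\delta_{R,2}^2/\theta_R^2$, which is unbounded even for fixed $n$. The quantizer ranges in \cite{LiFu,Kajiyama,Xiong} also depend on the spectrum. The scheme of \cite{Moniqua} uses a number of levels of order $\ln n$ divided by the spectral gap.

The closest analysis that we know is that of Frasca, Carli, Fagnani and Zampieri \cite{Frasca}. For consensus with a doubly stochastic matrix $\m P$ and bounded errors, they bound the worst-case disagreement by the series $\sum_k\|\m P^k(\m I-\m P)\|$. They estimate this series through the spectrum when $\m P$ is normal, with the directed cycle as one example. A related series governs rounding errors in load balancing \cite{RSW}. Recent tight results on limited communication \cite{Huang,Thomsen,Tyurin} concern convergence rates under relative errors or bandwidth limits.

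Our contributions are the following.
\begin{itemize}
\item We prove that $\sum_k\ninf{\m P^k(\m I-\m P)}=O(n\ln^2n)$ for every lazy stochastic matrix $\m P$. To our knowledge, no bound close to linear in $n$ was known without spectral or symmetry assumptions.
\item For small step-sizes and a large, slowly decaying scale, we bound the consensus error of RCPP and the compressor inputs for its decision variables. The bounds do not involve the mixing weights, and they cover the whole compressor class of \cite{RCPP}.
\item We construct a worst-case compressor on the directed cycle. It shows that the consensus bound is tight up to $\ln^2n$ for purely absolute errors. For $C\le1/2$, it shows that the input bound is tight up to absolute constants in the prefactor and the exponent. The two kinds of error therefore compound: a relative error turns logarithmic amplification into polynomial amplification.
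\end{itemize}
Table~\ref{table} summarizes the comparison. Our results concern the errors relative to $s_k$. The admissible decay rate of $s_k$ still depends on the network.

\begin{table}[t]
\centering
\caption{Bounds on the effect of absolute compression errors.}\label{table}
\begin{tabular}{cccc}
\hline
References & relative error & weights & bound depends on\\
\hline
\cite{Frasca} & no & doubly stochastic & spectrum\\
\cite{LiFu,Kajiyama,Moniqua} & no & undirected & spectrum, $n$\\
\cite{Xiong} & no & directed & spectrum, $n$\\
\cite{RCPP,RCPP2} & yes & directed & spectrum, $n$\\
Theorem \ref{Thm:upper} & yes & directed & $n$\\
\hline
\end{tabular}
\end{table}

Section~\ref{Sec:Form} states the assumptions, and Section~\ref{Sec:Method} recalls RCPP. Section~\ref{Sec:Upper} gives the upper bounds, and Section~\ref{Sec:Lower} gives the example. Section~\ref{Sec:Concl} concludes. The longer proofs are in the Appendix.

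\subsection{Notation}
Row $i$ of a matrix $\m Z\in\RR^{n\times p}$ is the vector $\m z_i$ of agent $i$, and $\nabla\m F(\m X)$ has rows $\nabla f_i(\m x_i)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\ninf{\cdot}$ for the largest absolute row sum. For a random vector, $|\m z|=(\EE\|\m z\|^2)^{1/2}$. For a random matrix, $|\m Z|_\infty=\max_i|\m z_i|$ and $|\m Z|_1=\frac1n\sum_i|\m z_i|$. Given a horizon $K$, we put $[\m Z]_q=\max_{0\le k\le K}|\m Z^k|_q$.

The letters $a$ and $A$ denote small and large positive absolute constants. The letter $B$ denotes a constant that may also depend on the network and on the other fixed parameters. It never depends on the horizon, the initial point, or the parameters $\lambda$, $c$ and $s_0$ introduced below. Constants may change from line to line.

\section{Problem Formulation}\label{Sec:Form}
We use the assumptions of \cite{RCPP}.

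\subsection{Mixing matrices and objective functions}
\begin{assumption}\label{As:net}
The nonnegative matrices $\m R$ and $\m C$ are row stochastic and column stochastic, respectively, and $1$ is a simple eigenvalue of each. The nonnegative vectors defined by $\m u_R^\T\m R=\m u_R^\T$, $\m C\m u_C=\m u_C$ and $\m 1^\T\m u_R=\m 1^\T\m u_C=n$ satisfy $\m u_R^\T\m u_C>0$.
\end{assumption}
This is the consequence of the common-root condition recorded in \cite[Remark 1]{RCPP}. We put $\Pi_R=\m I-\m 1\m u_R^\T/n$, $\Pi_C=\m I-\m u_C\m 1^\T/n$ and $\bar{\m x}=\m u_R^\T\m X/n$.

\begin{assumption}\label{As:f}
Every $\nabla f_i$ is $L$-Lipschitz. The function $f$ attains its minimum $f^*$, and there is $\mu>0$ with $\|\nabla f(\m x)\|^2\ge2\mu(f(\m x)-f^*)$ for all $\m x$.
\end{assumption}

\subsection{Relative and absolute errors}
\begin{assumption}\label{As:C}
There are $C,\sigma,\sigma_r\ge0$, $r>0$ and $\delta\in(0,1]$ such that, for all $\m x\in\RR^p$,
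\begin{align*}
\EE\|\cC(\m x)-\m x\|^2&\le C\|\m x\|^2+\sigma^2,\\
\EE\|\cC(\m x)/r-\m x\|^2&\le(1-\delta)\|\m x\|^2+\sigma_r^2.
\end{align*}
\end{assumption}
The compressor acts on each row separately and uses fresh randomness in each call.

\section{The Robust Compressed Push-Pull Method}\label{Sec:Method}
We first recall the iteration and then put its two communication steps in a common form.

\subsection{The iteration}
Let $s_k=s_0c^{k/2}$ with $c\in(0,1]$, where $c=1$ means that the scale is fixed. Let $\Lambda=\lambda\Lambda_0$, where $\Lambda_0$ is a fixed nonnegative diagonal matrix with $\m u_R^\T\Lambda_0\m u_C>0$, and put $\bar\lambda=\m u_R^\T\Lambda\m u_C/n$. From a given $\m X^0$ and $\m Y^0=\nabla\m F(\m X^0)$, RCPP computes
\begin{align*}
\wt X^k&=\m X^k-\Lambda\m Y^k,\\
\m X^{k+1}&=\wt X^k-\gamma_x(\m I-\m R)\wh X^k,\\
\wt Y^k&=\m Y^k+\nabla\m F(\m X^{k+1})-\nabla\m F(\m X^k),\\
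\m Y^{k+1}&=\wt Y^k-\gamma_y(\m I-\m C)\wh Y^k.
\end{align*}
For $\m Z\in\{\m X,\m Y\}$, the estimate $\wh Z^k$ is defined by $\m H_z^0=0$ and
\begin{align*}
\m D_z^k&=(\wt Z^k-\m H_z^k)/s_k,\qquad \wh Z^k=\m H_z^k+s_k\cC(\m D_z^k),\\
\m H_z^{k+1}&=(1-\alpha)\m H_z^k+\alpha\wh Z^k.
\end{align*}
We use one parameter $\alpha\in(0,1/r]$ for both variables. The rows of $\m D_z^k$ are the \emph{compressor inputs}.

The compressor enters our bounds through
\[
\eta=\alpha r\delta,\qquad \omega=\frac{\sqrt C}{\eta},\qquad \bs=\sigma+(1+\sqrt C)\frac{\sigma_r}{\delta},
\]
and we assume $\bs>0$. By the \emph{basic case} we mean $C\le1/2$, $\alpha=r=1$, $\delta=1-C$ and $\sigma_r=\sigma$. In that case $\eta$, $\omega$ and $\bs$ are within constant factors of $1$, $\sqrt C$ and $\sigma$.

\subsection{A common error recursion}
For $\m Z=\m X$ let $(\m L,\gamma,\Pi)=(\m I-\m R,\gamma_x,\Pi_R)$, and for $\m Z=\m Y$ let $(\m L,\gamma,\Pi)=(\m I-\m C,\gamma_y,\Pi_C)$. In both cases put
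\[
\m P=\m I-\gamma\m L,\qquad \m T_l=\gamma^2\m L^2\m P^l\quad(l\ge0).
\]
All sequences are taken to be zero at negative times. Define the scaled errors $\m E^k=\cC(\m D^k)-\m D^k$ and the scaled increments $\m V^k=(\wt Z^k-\wt Z^{k-1})/s_k$. Define also $\m W^0=\wt Z^0/s_0$ and $\m W^k=(\wt Z^k-\m Z^k)/s_k$ for $k\ge1$. Then
\begin{equation}\label{rec}
\wt Z^k=\m P\wt Z^{k-1}-s_{k-1}\gamma\m L\m E^{k-1}+s_k\m W^k.
\end{equation}
An error therefore reaches the state through the matrices $\gamma\m L\m P^l$ and the increments through the matrices $\m T_l$. When $C>0$, larger increments allow larger errors, which closes a feedback loop.

\section{Amplification Analysis}\label{Sec:Upper}
In Lemmas \ref{Lem:res}--\ref{Lem:hardy}, $\m R$ is any $n\times n$ row stochastic matrix, $\m L=\m I-\m R$ and $0<\gamma\le1/2$.

We begin with two supporting lemmas. Dmitriev and Dynkin \cite{DD} showed that each nonzero eigenvalue $z$ of $\m L$ satisfies $|z|/\re z=O(n)$. The first lemma extends their polygon argument to the resolvent. The second shows that the sum of all these ratios is larger by at most a logarithmic factor.

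\begin{lemma}\label{Lem:res}
For real $\theta\ne0$, $\ninf{(\ii\theta\m I+\m L)^{-1}}\le(n+1)/|\theta|$.
\end{lemma}
\begin{proof}See Appendix \ref{Pf:res}.\end{proof}

\begin{lemma}\label{Lem:eig}
If $\m R$ has positive entries, the nonzero eigenvalues $z_1,\dots,z_{n-1}$ of $\m L$ satisfy
\[
\sum_{l=1}^{n-1}\frac{|z_l|}{\re z_l}\le(n-1)(1+\log_2n).
\]
\end{lemma}
\begin{proof}See Appendix \ref{Pf:eig}.\end{proof}

Together they bound the length of the path followed by the distribution of a lazy Markov chain.

\begin{lemma}\label{Lem:length}
With $G:=An\ln^2n\ge1$,
\[
\sum_{k\ge0}\ninf{\m P^k-\m P^{k+1}}\le G.
\]
\end{lemma}
\begin{proof}See Appendix \ref{Pf:length}.\end{proof}

In the maximum norm, the feedback loop has gain of order $\gamma\omega\ln n$, which exceeds one in large networks. To go beyond this threshold we weight the past by the law of a random walk started at agent $i$. For a vector $g$ with $n$ entries in a Hilbert space, let
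\[
\langle g\rangle_t^2=\sum_j(\m P^t)_{ij}|g_j|^2.
\]

\begin{lemma}\label{Lem:hardy}
For all $g$ and $l\ge0$,
\begin{equation}\label{point}
|(\m T_lg)_i|\le\frac{4\gamma}{l+2}\langle g\rangle_{l+2}.
\end{equation}
For $\beta\in(0,1]$ and every finitely supported sequence $(g^u)_{u\ge2}$,
\begin{equation}\label{hardy}
\sum_{t\ge2}t^{\beta-1}\Big\langle\sum_{u\ge t+2}\m T_{u-t-2}\,g^u\Big\rangle_t^2
\le\frac{200\gamma^2}{\beta^2}\sum_u u^{\beta-1}\langle g^u\rangle_u^2.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{Pf:hardy}.\end{proof}

We now return to RCPP and require
\begin{equation}\label{steps}
0<\gamma_x\le\frac{a\eta^2}{1+C},\qquad 0<\gamma_y\le\frac12,\qquad\gamma_y\omega\ln n\le a.
\end{equation}
The next lemma bounds the closed loop.

\begin{lemma}\label{Lem:key}
Suppose Assumptions \ref{As:net} and \ref{As:C} and condition \eqref{steps} hold. There is $c_1<1$ such that, for all $c\in[c_1,1]$ and all $K$,
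\begin{align}
[\m V_x]_\infty&\le A\bs\gamma_xn^{A\gamma_x\omega}\ln n+B[\m W_x]_\infty,\label{keyx}\\
[\m E_y]_1&\le A\bs+B[\m W_y]_1.\label{keyy}
\end{align}
Moreover, with $q=\infty$ for $\m Z=\m X$ and $q=1$ for $\m Z=\m Y$,
\begin{gather}
[\m D]_q\le\frac4\eta[\m V]_q+\frac{8\sigma_r}{\delta},\qquad[\m E]_q\le4\omega[\m V]_q+8\bs,\label{DE}\\
|\Pi\m Z^k|_q\le s_k\big(2G[\m E]_q+B[\m W]_q\big),\quad1\le k\le K+1.\label{cons}
\end{gather}
\end{lemma}
\begin{proof}See Appendix \ref{Pf:key}.\end{proof}

For a small gradient step-size, the terms in $\m W_x$ are negligible. This leads to the first main result.

\begin{theorem}\label{Thm:upper}
Suppose Assumptions \ref{As:net}--\ref{As:C} and condition \eqref{steps} hold. There is $\lambda_0>0$, which may depend on the network, with the following property. If $0<\lambda\le\lambda_0$, $c\in[1-\mu\bar\lambda/2,1]$, and $s_0$ is large enough for the given problem and initial point, then for all $k\ge0$,
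\begin{align}
\max_i|\m x_i^k-\bar{\m x}^k|&\le A\,\bs s_k\,n^{1+A\gamma_x\omega}\ln^2n,\label{up1}\\
|\m D_x^k|_\infty&\le A\,\bs\Big(1+\frac{\gamma_x}{\eta}\,n^{A\gamma_x\omega}\ln n\Big),\label{up2}
\end{align}
and $\EE[f(\bar{\m x}^k)-f^*]\le Bs_k^2$. In particular, the convergence is linear if $c<1$.
\end{theorem}
\begin{proof}See Appendix \ref{Pf:upper}.\end{proof}

\begin{remark}
The weights do not appear in \eqref{steps}, \eqref{up1} or \eqref{up2}. In the basic case with $\gamma_x=O(1/\ln n)$, the inputs $\m D_x^k$ are $O(\sigma)$ and the consensus error is $O(\sigma s_kn\ln^2n)$ on every network. We do not claim the analogue of \eqref{up2} for the gradient trackers, whose inputs also carry the fluctuations of $\m X^k$.
\end{remark}

\section{A Worst-Case Example}\label{Sec:Lower}
The example uses the directed cycle $(\m R\m v)_j=v_{j-1}$, with indices modulo $n$. It acts along a direction in which the objectives are constant. The PL condition allows such directions, and they occur in underdetermined least squares.

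\begin{theorem}\label{Thm:lower}
Let $\m R$ be the directed cycle on $n\ge80$ agents, and let $\alpha=1$, $0<\gamma_x\le1/2$ and $c\in[1-2\gamma_x/n^2,1]$. Suppose that no $f_i$ depends on the last coordinate and that the last coordinates of $\m x_1^0,\dots,\m x_n^0$ are distinct and nonzero. Let $\m C$, $\gamma_y$, $\Lambda$ and $s_0$ be arbitrary. Then for every $C\in[0,1/2]$ and $\sigma>0$ there is a deterministic compressor, depending on these data and satisfying Assumption \ref{As:C} in the basic case, such that
\begin{align}
\limsup_{k\to\infty}\max_i\frac{\|\m x_i^k-\bar{\m x}^k\|}{s_k}&\ge a\,\sigma n,\label{low1}\\
\limsup_{k\to\infty}\max_i\|\m d_{x,i}^k\|&\ge a\,\sigma\big(1+\gamma_xn^{a\gamma_x\sqrt C}\ln n\big).\label{low2}
\end{align}
\end{theorem}
\begin{proof}See Appendix \ref{Pf:lower}.\end{proof}

The errors form a wave that travels around the cycle and focuses on one agent. Each halving of its width adds a term of order $\gamma_x\sigma$ to the inputs and multiplies them by $1+\Omega(\gamma_x\sqrt C)$. The construction is a discrete parabolic analogue of the classical examples of unbounded derivatives for elliptic equations with rough coefficients \cite{Meyers}.

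\begin{remark}
Theorem 1 of \cite{RCPP} requires $c>1-\theta_R\gamma_x/16$, and $\theta_R\le2\pi^2/n^2$ on the cycle. Hence Theorem \ref{Thm:lower} covers every decay rate allowed there. The linear growth in \eqref{low1} is in line with the spectral estimates of \cite{Frasca}. For $C=0$, \eqref{up1} shows that no network is worse by more than a factor $O(\ln^2n)$.
\end{remark}

A relative error lets a quantizer use wider cells for large inputs. In the worst case, the larger range cancels this saving.

\begin{corollary}
In the basic case, let $\mathcal D$ be any number between the right sides of \eqref{low2} and \eqref{up2}. The least number of levels of a scalar quantizer with $|\cC(u)-u|^2\le Cu^2+\sigma^2$ on $[-\mathcal D,\mathcal D]$ is $\Theta(1+\gamma_x\ln n)$, uniformly in $C\in[0,1/2]$.
\end{corollary}
\begin{proof}
The function $w(u)=(Cu^2+\sigma^2)^{1/2}$ is $2^{-1/2}$-Lipschitz. A level $q$ can therefore serve every $u$ with $|u-q|\le w(q)/2$. Conversely, every $u$ that it serves satisfies $|u-q|\le4w(q)$ and $w(u)\ge w(q)/2$. The least number of levels is thus of order $1+\int_0^{\mathcal D}du/w(u)$, that is, of order
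\[
1+C^{-1/2}\ln\big(1+\sqrt C\,\mathcal D/\sigma\big),
\]
read as $1+\mathcal D/\sigma$ when $C=0$. Substitute the two bounds on $\mathcal D$ and use $e^y\le1+ye^y\le e^{2y}$ for $y\ge0$.
\end{proof}

The corollary counts the levels needed to cover the worst-case range over the class in Assumption \ref{As:C}. It does not say that a particular quantizer, such as nearest rounding, reaches that range.

\section{Conclusions}\label{Sec:Concl}
For small step-sizes and a large, slowly decaying scale, the effect of absolute errors on the decision variables of RCPP can be bounded without the spectral gap. In the basic case, the worst-case range of their compressor inputs is of order $\sigma(1+\gamma_xn^{\Theta(\gamma_x\sqrt C)}\ln n)$. For the consensus error, a factor $n^{O(\gamma_x\sqrt C)}\ln^2n$ remains between our upper and lower bounds. We do not know whether Lemma \ref{Lem:length} holds with $G=O(n)$.

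\appendix
\subsection{Proof of Lemma \ref{Lem:res}}\label{Pf:res}
By conjugation we may assume $\theta>0$. Let $u\in\mathbb C^n$, $g=(\ii\theta\m I+\m L)u$ and $\rho=\ninf g/\theta$. Let $\mathcal K\subset\mathbb C$ be the convex hull of $u_1,\dots,u_n$. Then $(\m Ru)_j\in\mathcal K$, and
\[
(\m Ru)_j-u_j=\ii\theta(u_j-w_j)\quad\text{with }|w_j|\le\rho.
\]
Unless $\mathcal K$ is a point, traverse its boundary counterclockwise, regarding a segment as a polygon with two edges. Consider an edge from a vertex $u_j$ to $u_j+\ell$. Since $\mathcal K$ lies to its left, $\operatorname{Im}(\bar\ell\,\ii\theta(u_j-w_j))\ge0$. Hence $\re(\bar\ell u_j)\ge-\rho|\ell|$, and
\[
|u_j+\ell|^2-|u_j|^2\ge|\ell|^2-2\rho|\ell|.
\]
Summing over the at most $n$ edges gives $\sum|\ell|^2\le2\rho\sum|\ell|$. By the Cauchy--Schwarz inequality, the perimeter is at most $2n\rho$. So the diameter of $\mathcal K$ is at most $n\rho$.

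If $\pi$ is a stationary distribution of $\m R$, then $\pi^\T u=\pi^\T g/(\ii\theta)$ is a point of $\mathcal K$ of modulus at most $\rho$. Therefore $\ninf u\le(n+1)\rho$. \qed

\subsection{Proof of Lemma \ref{Lem:eig}}\label{Pf:eig}
Let $\pi>0$ be the stationary distribution, and write $\operatorname{diag}(\pi)\m L=\m S+\m N$ with $\m S$ symmetric and $\m N$ skew. The flow $\pi_uR_{uv}$, $u\ne v$, is a circulation. It is therefore a sum of simple directed cycles $\Gamma$ with weights $w_\Gamma>0$. With unit vectors $e_u$ and $x\wedge y=xy^\T-yx^\T$, we get
\begin{align*}
\m S&=\frac12\sum_\Gamma w_\Gamma\sum_{(u,v)\in\Gamma}(e_u-e_v)(e_u-e_v)^\T,\\
\m N&=-\frac12\sum_\Gamma w_\Gamma\sum_{(u,v)\in\Gamma}e_u\wedge e_v.
\end{align*}
Let $\m S^{-1/2}$ be the square root of the pseudoinverse, and put $y_u=\m S^{-1/2}e_u$. Then $\varrho(u,v)=\|y_u-y_v\|^2$ is the effective resistance for the Laplacian $\m S$, which satisfies the triangle inequality \cite{Klein}. Let $\varrho(\Gamma)$ be the sum of $\varrho$ over the edges of $\Gamma$. Taking the trace of $\m S^{-1/2}\m S\m S^{-1/2}$ gives Foster's identity $\frac12\sum_\Gamma w_\Gamma\varrho(\Gamma)=n-1$.

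Replacing two consecutive edges $(u,v),(v,w)$ of a cycle by $(u,w)$ changes $\sum y_u\wedge y_v$ by $(y_v-y_u)\wedge(y_w-y_v)$. This matrix has nuclear norm at most $\varrho(u,v)+\varrho(v,w)$. In one round, do this for as many disjoint pairs of edges as possible. The round costs at most $\varrho(\Gamma)$, halves the number of edges (rounding up), and does not increase the $\varrho$-length. After at most $\log_2n$ rounds two edges remain, and their sum is zero. Hence $\m S^{-1/2}\m N\m S^{-1/2}$ has nuclear norm at most $(n-1)\log_2n$. Equivalently, the eigenvalues $\nu_1\ge\dots\ge\nu_{n-1}$ of the Hermitian pencil $(-\ii\m N,\m S)$ on $\mathbb C^n/\mathbb C\m 1$ satisfy
\begin{equation}\label{nuc}
\sum_l|\nu_l|\le(n-1)\log_2n.
\end{equation}

We pass to the $z_l$ by a majorization argument that goes back to \cite{Horn}. Any $k$ of them form the spectrum of $\m L$ on an invariant subspace not containing $\m 1$. In a basis of this subspace that is orthonormal for $\operatorname{diag}(\pi)$, the restriction has matrix $\m S'+\m N'$, where $\m S'\succ0$ and $\m N'$ are the restricted forms. Let $\nu'_1\ge\dots\ge\nu_k'$ be the eigenvalues of the restricted pencil. For $t\in[0,1]$,
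\[
\det(\m S'+t\m N')=\det\m S'\prod_l(1+\ii t\nu'_l),
\]
and the eigenvalues of $\m S'+t\m N'$ have positive real parts. By continuity in $t$, the arguments of the $k$ chosen eigenvalues sum to $\sum_l\arctan\nu_l'$. The Courant--Fischer theorem gives $\nu_l'\le\nu_l$, with equality when $k=n-1$.

Thus $(\arg z_l)$ is majorized by $(\arctan\nu_l)$. Since $|\tan|$ is convex on $(-\pi/2,\pi/2)$, we obtain $\sum_l|\tan\arg z_l|\le\sum_l|\nu_l|$. Finally, use \eqref{nuc} and $|z|/\re z\le1+|\tan\arg z|$. \qed

\subsection{Proof of Lemma \ref{Lem:length}}\label{Pf:length}
Each partial sum is continuous in $\m R$, so we may assume that $\m R$ has positive entries. Put $q_l=|z_l|/\re z_l$ and $Q=\sum_lq_l$. By Lemma \ref{Lem:eig}, $Q\le An\ln n$ and $Q\le n^2$.

\subsubsection{A contour estimate}
As in other spectral bounds for Markov chains \cite{Szehr}, we use the Blaschke product $b(z)=\prod_l(z-z_l)/(z+\bar z_l)$. The function $zb(z)(z\m I-\m L)^{-1}$ is analytic and bounded in the closed right half-plane, and $|b|=1$ on the imaginary axis. Lemma \ref{Lem:res} and the maximum principle give
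\begin{equation}\label{resb}
\ninf{(z\m I-\m L)^{-1}}\le\frac{n+1}{|z||b(z)|},\qquad\re z>0.
\end{equation}
For $j\in\mathbb Z$ define
\[
w_{jl}=\min\Big\{\frac{2^j}{|z_l|},\frac{|z_l|}{2^j}\Big\},\quad Q_j=\sum_lq_lw_{jl},\quad\tau_j=\frac{32Q_j}{2^j}.
\]
Then $\sum_jQ_j\le4Q$.

Let $\re z>0$ and $2^j\le|z|\le2^{j+1}$. If $|z_l|\ge2^{j-1}$, use $|z+\bar z_l|\ge\re z_l$. Otherwise use $|z+\bar z_l|\ge2^{j-1}$. In both cases $\re z_l/|z+\bar z_l|^2\le4\cdot2^{-j}q_lw_{jl}$. Therefore
\[
1-|b(z)|^2\le\sum_l\frac{4\re z\,\re z_l}{|z+\bar z_l|^2}\le\frac{\tau_j\re z}{2}.
\]
Let $\Omega_j=\{z:2^j\le|z|\le2^{j+1},\ \re z\ge1/\tau_j\}$. This set is empty unless $j$ belongs to the finite set $J=\{j:Q_j\ge1/64\}$. In the right half-plane, $|b|^2\ge1/2$ outside $\Omega=\bigcup_{j\in J}\Omega_j$ and on $\partial\Omega$. In particular, all $z_l$ lie in the interior of $\Omega$. The length of $\partial\Omega_j$ is at most $A2^j$.

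For $m\ge1$, the function $z^me^{-tz}$ vanishes at the simple eigenvalue $0$. Cauchy's formula on $\partial\Omega$ and \eqref{resb} thus yield
\begin{equation}\label{deriv}
\ninf{\m L^me^{-t\m L}}\le An\sum_{j\in J}2^{(j+1)m}e^{-t/\tau_j}.
\end{equation}

\subsubsection{Continuous time}
We remove the factor $n$ in \eqref{deriv} by Gorny's interpolation argument \cite{Gorny}. Take $m=\lceil\ln n\rceil+1$ and put $M(t)=\sup_{u\ge t/2}\ninf{\m L^me^{-u\m L}}^{1/m}$. By \eqref{deriv}, $M(t)\le A\sum_{j\in J}2^je^{-t/(2m\tau_j)}$, so
\begin{equation}\label{intM}
\int_0^\infty M(t)\,dt\le AmQ\le An\ln^2n.
\end{equation}
Let $h=\min\{t/2,m/(eM(t))\}$. On $[t-h,t+h]$, the Taylor polynomial of $e^{-u\m L}$ at $t$ of degree $m-1$ has error at most $(hM(t))^m/m!\le1$. Since $e^{-u\m L}$ is stochastic, the polynomial has norm at most $2$ there. Bernstein's inequality, applied after any linear functional, bounds its derivative at the midpoint by $2m/h$. Hence
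\begin{equation}\label{bern}
\ninf{\m Le^{-t\m L}}\le\max\{2eM(t),\,4m/t\}.
\end{equation}

For each $j\in J$ there is $l$ with $w_{jl}\ge1/(64Q)$. For this $l$ we have $2^j\le64Q|z_l|$ and $\tau_j\le AQ^2/|z_l|$. So \eqref{deriv} for the first derivative gives
\[
\ninf{\m Le^{-t\m L}}\le\sum_lN|z_l|e^{-t|z_l|/N},\qquad N=An^4.
\]
Together with \eqref{bern}, this implies
\[
\ninf{\m Le^{-t\m L}}\le2eM(t)+\sum_l\min\Big\{\frac{4m}t,\,N|z_l|e^{-t|z_l|/N}\Big\}.
\]
Splitting at $t|z_l|=1/N$ and $t|z_l|=N^2$ shows that each minimum has integral at most $Am\ln N$. With \eqref{intM} we conclude that
\begin{equation}\label{cont}
\int_0^\infty\ninf{\m Le^{-t\m L}}\,dt\le An\ln^2n.
\end{equation}

\subsubsection{Discrete time}
We use a standard stability argument for difference schemes \cite{Thomee}. The matrix $\m U=\m Pe^{\gamma\m L/4}$ is a power series in $\m R$ with symbol
\[
w(\theta)=(1-\gamma+\gamma e^{\ii\theta})\exp\big(\gamma(1-e^{\ii\theta})/4\big),\qquad|\theta|\le\pi.
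\]
For $\gamma\le1/2$ we have $|w|^2\le e^{-\gamma(1-\cos\theta)/2}\le e^{-\gamma\theta^2/\pi^2}$ and $|w'-\frac{3\ii\gamma}4w|\le A\gamma|\theta|$. Put $u=1+k\gamma$ and $F=w^ke^{-\ii\lfloor3k\gamma/4\rfloor\theta}$. Then $|F'|\le|w|^k+Ak\gamma|\theta||w|^{k-1}$. It follows that $\int|F|^2\le Au^{-1/2}$ and $\int|F'|^2\le Au^{1/2}$. By Parseval's identity, the Fourier coefficients $F_l$ satisfy
\[
\Big(\sum_l|F_l|\Big)^2\le\sum_l\frac1{u+l^2}\sum_l(u+l^2)|F_l|^2\le A.
\]
Hence $\ninf{\m U^k}\le A$, and $\ninf{\gamma\m L\m P^k}\le A\gamma\ninf{\m Le^{-k\gamma\m L/4}}$. The norm $\ninf{\m Le^{-t\m L}}$ is nonincreasing in $t$ and at most $2$. Summing over $k$ and applying \eqref{cont} proves the lemma. \qed

\subsection{Proof of Lemma \ref{Lem:hardy}}\label{Pf:hardy}
We transfer the problem to a sequence of coin tosses, in the spirit of \cite{CW}. Let $\xi=(\xi_0,\xi_1,\dots)$ be the Markov chain with matrix $\m R$ started at $i$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent Bernoulli$(\gamma)$ variables, independent of $\xi$. Put
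\[
N_t=\sum_{l\le t}\varepsilon_l,\qquad\chi_l=\frac{\varepsilon_l-\gamma}{\sqrt{\gamma(1-\gamma)}}.
\]
The law of $\xi_{N_t}$ is row $i$ of $\m P^t$. Moreover, $\EE\,\m R^{\varepsilon_l}=\m P$ and $\EE[\chi_l\m R^{\varepsilon_l}]=-\sqrt{\gamma(1-\gamma)}\,\m L$.

Let $\Gamma_u$ be the entry of $g^u$ at $\xi_{N_u}$. For $u\ge t+2$, the Markov property shows that the entry of $\m T_{u-t-2}g^u$ at $\xi_{N_t}$ equals
\begin{equation}\label{condexp}
\frac{\gamma}{1-\gamma}\,\EE\big[\Gamma_u\chi_{t+1}\chi_{t+2}\,\big|\,\varepsilon_1,\dots,\varepsilon_t,\xi_0,\dots,\xi_{N_t}\big].
\end{equation}

For fixed $\xi$, $\Gamma_u$ is a symmetric function of $\varepsilon_1,\dots,\varepsilon_u$. Expand it as $\Gamma_u=\sum_{d=0}^ug_{d,u}(\xi)\varphi_{d,u}$ in the orthonormal functions
\[
\varphi_{d,u}=\binom ud^{-1/2}\sum_{I\subset\{1,\dots,u\},\,|I|=d}\ \prod_{l\in I}\chi_l.
\]
Then $\langle g^u\rangle_u^2=\EE\sum_d|g_{d,u}|^2$. The conditional expectation of $\varphi_{d,u}\chi_{t+1}\chi_{t+2}$ given $\varepsilon_1,\dots,\varepsilon_t$ vanishes unless $2\le d\le t+2$. In that range it equals $\varphi_{d-2,t}$ times
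\[
\Bigg(\frac{d(d-1)}{u(u-1)}\,\frac{\binom t{d-2}}{\binom{u-2}{d-2}}\Bigg)^{1/2}\le m_d(v,u):=\frac du\Big(\frac vu\Big)^{d/2-1},
\]
where $v=t+2$. Sum \eqref{condexp} over $u$, and apply Jensen's inequality to condition on all of $\xi$ instead. This gives
\begin{equation}\label{diag}
\Big\langle\sum_{u\ge v}\m T_{u-v}g^u\Big\rangle_t^2\le4\gamma^2\,\EE\sum_{d=2}^v\Big(\sum_{u\ge v}m_d(v,u)|g_{d,u}|\Big)^2.
\end{equation}
Taking $t=0$ and a single $u=l+2$ proves \eqref{point}.

For \eqref{hardy}, note that $2d/(d-2+\beta)\le4/\beta$ for $d\ge2$. Comparing sums with integrals, and using $d\le v\le u$, we obtain
\begin{align*}
\sum_{u\ge v}m_d(v,u)u^{-\beta/2}&\le\frac5\beta v^{-\beta/2},\\
\sum_{v=d}^um_d(v,u)v^{\beta/2-1}&\le\frac5\beta u^{\beta/2-1}.
\end{align*}
By the Cauchy--Schwarz inequality, these imply
\[
\sum_{v\ge d}v^{\beta-1}\Big(\sum_{u\ge v}m_d(v,u)|g_{d,u}|\Big)^2\le\frac{25}{\beta^2}\sum_uu^{\beta-1}|g_{d,u}|^2.
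\]
Sum over $d$, and use \eqref{diag} and the inequality $t^{\beta-1}\le2v^{\beta-1}$ for $t\ge2$. \qed

\subsection{Proof of Lemma \ref{Lem:key}}\label{Pf:key}
All second moments are finite, by induction on $k$.

\subsubsection{Bounds on the matrices $\m T_l$}
Let $\m P$ be row stochastic. The norm $\ninf{\gamma\m L\m P^l}$ is nonincreasing in $l$, so Lemma \ref{Lem:length} bounds it by $G/(l+1)$. Writing $\m T_l$ as a product of two such matrices, and using \eqref{point}, we find
\[
\ninf{\m T_l}\le4\min\Big\{\gamma^2,\ \frac\gamma{l+2},\ \frac{G^2}{(l+1)^2}\Big\}.
\]
Splitting at $l=1/\gamma$ and $l=G^2/\gamma$ gives
\begin{equation}\label{tails}
\sum_{l\ge0}\ninf{\m T_l}\le A\gamma\ln n,\qquad\sum_{l\ge m}\ninf{\m T_l}\le\frac{A\gamma G^2}{1+\gamma m}.
\end{equation}
A matrix acts on $|\cdot|_\infty$ with norm at most its largest absolute row sum, and on $|\cdot|_1$ with norm at most its largest absolute column sum. By transposition, Lemma \ref{Lem:length} and \eqref{tails} therefore apply to $\m Y$ with $q=1$. We omit the subscript $q$ from now on.

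\subsubsection{Basic inequalities}
We have
\[
\m D^k=\m V^k+c^{-1/2}\big(\m D^{k-1}-\alpha\cC(\m D^{k-1})\big)
\]
for $k\ge1$, and $\m D^0=\m V^0$. Write $\m d-\alpha\cC(\m d)=(1-\alpha r)\m d+\alpha r(\m d-\cC(\m d)/r)$. If $c^{-1/2}\le1+\eta/4$, Assumption \ref{As:C} gives, for each agent $j$,
\begin{align}
|\m e_j^k|&\le\sqrt C\,|\m d_j^k|+\sigma,\label{F1}\\
|\m d_j^k|&\le(1-\eta/4)|\m d_j^{k-1}|+|\m v_j^k|+2\eta\sigma_r/\delta.\label{F2}
\end{align}
These imply \eqref{DE}.

By Assumption \ref{As:net} and $\gamma\le1/2$, the matrices $\Pi\m P^l$, $\m L\m P^l$ and $\m T_l$ decay geometrically in $l$. Solving \eqref{rec} gives, for $k\ge1$,
\[
\frac{\m Z^k}{s_k}=\sum_{l\ge0}c^{-(l+1)/2}\,\m P^l\big(\m P\m W^{k-1-l}-\gamma\m L\m E^{k-1-l}\big).
\]
Since $\Pi\m L=\m L$, Lemma \ref{Lem:length} and dominated convergence yield \eqref{cons} for $c$ close to $1$. In the same way, \eqref{rec} gives
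\begin{equation}\label{F3}
\m V^k=-\gamma\m L\m E^{k-1}+\sum_{l\ge0}\m T_l\m E^{k-2-l}+\m J^k.
\end{equation}
Here $\m J^k$ collects the terms in $\m W$ and the corrections from replacing the powers of $c$ by $1$. Thus $[\m J]\le B[\m W]+\epsilon[\m E]$, where $\epsilon$ is independent of $K$ and tends to $0$ as $c\to1$.

By \eqref{tails} and \eqref{F3}, $[\m V]\le(A\gamma\ln n+\epsilon)[\m E]+B[\m W]$. With \eqref{DE} and $\gamma_y\omega\ln n\le a$, this proves \eqref{keyy}.

\subsubsection{The loop in a weighted norm}
Now let $\m Z=\m X$. By \eqref{steps}, we have $\gamma\le\eta/16$, $\sqrt\gamma\le\eta$, $\omega\sqrt\gamma\le\sqrt a$ and $\gamma\omega\le a$. Put $\Xi=\bs+\omega[\m V]$, so that $[\m E]\le8\Xi$. For absolute constants $A_1,A_2$ chosen below, set
\begin{gather*}
t_0=\lceil1/\gamma\rceil,\qquad N=\lceil A_2G^8\rceil,\qquad T=Nt_0,\\
\beta=\max\{A_1\gamma\omega,\ 1/\ln N\}.
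\end{gather*}
For large $A_2$ and small $a$, we have $\beta\le1/2$.

Fix an agent $i$ and a time $k\le K$. For a sequence $\m U$, define
\[
\|\m U\|_*^2=\beta T^{-\beta}\sum_{t=t_0}^Tt^{\beta-1}\langle\m U^{k+t_0-t}\rangle_t^2.
\]
The weights sum to at most $1$, so $\|\m U\|_*\le[\m U]$.

Let $\m U^-$ be the sequence delayed by one step. Entrywise, $\m P^t\le\m P^{t+1}/(1-\gamma)$ and $\m P^t\m R\le\m P^{t+1}/\gamma$. Also $t^{\beta-1}\le(1+\gamma)(t+1)^{\beta-1}$ for $t\ge t_0$. Treating the term $t=T$ separately, we get
\begin{align*}
\|\m U^-\|_*&\le(1+2\gamma)\|\m U\|_*+T^{-1/2}[\m U],\\
\|\gamma\m L\m U^-\|_*&\le A\sqrt\gamma\,\|\m U\|_*+2\gamma T^{-1/2}[\m U].
\end{align*}
The first inequality and \eqref{F2} give
\[
\frac\eta8\|\m D\|_*\le\|\m V\|_*+\frac{2\eta\sigma_r}\delta+T^{-1/2}[\m D].
\]
Using \eqref{F1}, \eqref{DE} and $T^{-1/2}\le\eta N^{-1/2}$, we obtain
\begin{equation}\label{Estar}
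\|\m E\|_*\le8\omega\|\m V\|_*+A\bs+AN^{-1/2}\Xi.
\end{equation}

Next apply \eqref{F3} at time $k+t_0-t$. Its sum consists of the terms $\m T_{u-t-2}\m E^{k+t_0-u}$ with $u\ge t+2$. Those with $u\le T$ are covered by \eqref{hardy}. By \eqref{tails}, those with $u>T$ contribute at most $A\gamma G^2\Xi/(1+\gamma(T-t))$ at each agent. Splitting at $t=T/2$ shows that
\[
\beta T^{-\beta}\sum_{t=t_0}^T\frac{t^{\beta-1}}{(1+\gamma(T-t))^2}\le\frac AN.
\]
Therefore
\[
\|\m V\|_*\le A\Big(\sqrt\gamma+\frac\gamma\beta\Big)\|\m E\|_*+A\gamma G^2N^{-1/2}\Xi+[\m J].
\]
Insert this in \eqref{Estar}. For large $A_1$ and small $a$, the coefficient of $\|\m E\|_*$ on the right is at most $1/2$. Hence
\begin{equation}\label{Estar2}
\|\m E\|_*\le A\bs+AG^2N^{-1/2}\Xi+B[\m J].
\end{equation}

\subsubsection{Return to the maximum norm}
Consider row $i$ of \eqref{F3} at time $k$. The first term and the terms with $l<t_0$ contribute at most $A\gamma\Xi$. By \eqref{tails}, so do the terms with $l>T-t_0-2$.

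For each remaining $l$, put $u=l+2+t_0\le T$. Entrywise, $\m P^{l+2}\le(1-\gamma)^{-t_0}\m P^u\le A\m P^u$. So \eqref{point} bounds the $l$th term by $A\gamma u^{-1}\langle\m E^{k+t_0-u}\rangle_u$. Since $\sum_{u\ge t_0}u^{-1-\beta}\le2t_0^{-\beta}/\beta$, the Cauchy--Schwarz inequality bounds the sum of these terms by $A\gamma\beta^{-1}N^{\beta/2}\|\m E\|_*$. Using \eqref{Estar2} and maximizing over $i$ and $k$, we get
\[
[\m V]\le A\gamma\Xi+\frac{A\gamma}\beta N^{\beta/2}\big(\bs+G^2N^{-1/2}\Xi\big)+B[\m W]+B\epsilon\,\Xi.
\]
Substitute $\Xi=\bs+\omega[\m V]$. The coefficient of $[\m V]$ on the right is at most $Aa+AG^2N^{-1/4}+B\epsilon$. It is below $1/2$ if $a$ is small, $A_2$ is large and $c$ is close to $1$. We may also assume $B\epsilon\le\gamma$. Then
\[
[\m V]\le A\gamma\beta^{-1}N^{\beta/2}\bs+B[\m W].
\]
Since $N\le n^A$, we have $\beta^{-1}\le A\ln n$ and $N^{\beta/2}\le e\,n^{A\gamma\omega}$. This proves \eqref{keyx}. \qed

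\subsection{Proof of Theorem \ref{Thm:upper}}\label{Pf:upper}
Take $\lambda_0\le1$ so small that $c\ge c_1$ and $\bar\lambda\le\min\{1/L,1/\mu\}$. Fix $K\ge1$ and put
\begin{gather*}
\epsilon_0=\big(\|\m X^0\|+\|\m Y^0\|+\sqrt{f(\bar{\m x}^0)-f^*}\,\big)/s_0,\\
y=\max_{k\le K}|\m Y^k|_\infty/s_k,\qquad\Upsilon=\bs+\lambda y+\epsilon_0.
\end{gather*}
Since $s_k\m W_x^k=-\Lambda\m Y^k$ for $k\ge1$, we have $[\m W_x]_\infty\le B(\lambda y+\epsilon_0)$. By Lemma \ref{Lem:key}, $[\m V_x]_\infty\le B\Upsilon$ and $|\Pi_R\m X^k|_\infty\le B\Upsilon s_k$ for $k\le K$.

Next, $\m X^{k+1}-\m X^k=s_{k+1}\m V_x^{k+1}+\Lambda(\m Y^{k+1}-\m Y^k)$. The gradients are Lipschitz, so $|\m W_y^k|_1\le B\Upsilon$ for $k\le K-1$. Lemma \ref{Lem:key} with horizon $K-1$ then gives $|\Pi_C\m Y^k|_1\le B\Upsilon s_k$ for $k\le K$.

The descent step follows \cite{RCPP}. Column stochasticity gives $\bar{\m y}^k:=\m 1^\T\m Y^k/n=\m 1^\T\nabla\m F(\m X^k)/n$. Moreover, $\bar{\m x}^{k+1}=\bar{\m x}^k-\bar\lambda\m g^k$, where
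\[
\m g^k=\bar{\m y}^k+\frac{\m u_R^\T\Lambda_0\Pi_C\m Y^k}{\m u_R^\T\Lambda_0\m u_C}.
\]
Thus $|\m g^k-\nabla f(\bar{\m x}^k)|\le B\Upsilon s_k$. By smoothness and $\bar\lambda\le1/L$,
\[
f(\bar{\m x}^{k+1})\le f(\bar{\m x}^k)-\frac{\bar\lambda}2\|\nabla f(\bar{\m x}^k)\|^2+\frac{\bar\lambda}2\|\m g^k-\nabla f(\bar{\m x}^k)\|^2.
\]
For $U^k=\EE[f(\bar{\m x}^k)-f^*]$, the PL condition now gives
\[
U^{k+1}\le(1-\mu\bar\lambda)U^k+B\bar\lambda\Upsilon^2s_k^2.
\]
Since $c\ge1-\mu\bar\lambda/2$, induction yields $U^k\le B\Upsilon^2s_k^2$ for $k\le K$.

We have $\m Y^k=\Pi_C\m Y^k+\m u_C\bar{\m y}^k$ and $\|\nabla f\|^2\le2L(f-f^*)$. Hence $y\le B\Upsilon=B(\bs+\lambda y+\epsilon_0)$. For small $\lambda_0$, it follows that $y\le2B(\bs+\epsilon_0)$ for every $K$.

By decreasing $\lambda_0$ and increasing $s_0$, we can therefore make $[\m W_x]_\infty$ and $\epsilon_0$ as small as we wish, uniformly in $K$. Now \eqref{keyx} and \eqref{DE} give \eqref{up2}. Since $\gamma_x\omega\ln n\le n^{\gamma_x\omega}$, they also give $[\m E_x]_\infty\le A\bs n^{A\gamma_x\omega}$. Then \eqref{cons} gives \eqref{up1} for $k\ge1$, and the case $k=0$ holds because $\epsilon_0$ is small. Finally, $\Upsilon\le B$, so $U^k\le Bs_k^2$. \qed

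\subsection{Proof of Theorem \ref{Thm:lower}}\label{Pf:lower}
Write $\gamma=\gamma_x$ and $\kappa=\sqrt C$. The compressor will be the identity on the first $p-1$ coordinates, and a scalar map $\cC_1$ with $\cC_1(0)=0$ on the last. The last column of $\m Y^k$ is then always zero.

Let $x^k,e^k,d^k\in\RR^n$ be the last columns of $\m X^k$, $s_k\m E_x^k$ and $s_k\m D_x^k$. Since $\alpha=1$, they satisfy $d^0=x^0$ and
\begin{equation}\label{lin}
x^{k+1}=\m Px^k-\gamma\m Le^k,\quad d^{k+1}=-\gamma\m Lx^k-(\m I+\gamma\m L)e^k.
\end{equation}
Any two-sided sequence $\Psi^k\in\RR^n$ produces a solution of \eqref{lin}:
\begin{equation}\label{pot}
\begin{gathered}
x^k=-\gamma\m L\Psi^k,\qquad e^k=\Psi^{k+1}-\m P\Psi^k,\\
d^{k+1}=\gamma^2\m L^2\Psi^k-(\m I+\gamma\m L)e^k.
\end{gathered}
\end{equation}
If $\Psi$ is finitely supported in time, we call this solution a \emph{pulse}.

\subsubsection{A focusing pulse}
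Let $m=n/4$ and $\beta\in[0,1]$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{gather*}
\phi(u)=\int_0^u\zeta(v)e^{\beta v}\,dv,\qquad\rho=(1+y^4+t^2)^{1/4},\\
u=\ln(m/\rho),\qquad\psi(y,t)=\big(y^2+(1-\gamma)t\big)\,\phi(u).
\end{gather*}
We have $|\phi'|+|\phi''|\le A(1+\beta\phi)$. Also $|y|\le\rho$, $|t|\le\rho^2$, $|u_y|\le1/\rho$ and $|u_{yy}|+|u_t|\le A/\rho^2$. Hence, with absolute implied constants,
\begin{equation}\label{psi}
\psi_{yy}=2\phi+O(1+\beta\phi),\quad\psi_t=(1-\gamma)\phi+O(1+\beta\phi).
\end{equation}
Since $u$ is Lipschitz, moving $(y,t)$ by a bounded distance changes $\phi$ by $O(1+\beta\phi)$.

Work first on the infinite path $j\in\mathbb Z$, and put $\Psi_j^k=\psi(j-\gamma k,\gamma k)/\gamma$. At $(y,t)=(j-\gamma k,\gamma k)$,
\begin{align*}
\gamma e_j^k={}&\big[\psi(y-\gamma,t+\gamma)-\psi(y-\gamma,t)\big]\\
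&-\big[(1-\gamma)\psi(y,t)+\gamma\psi(y-1,t)-\psi(y-\gamma,t)\big].
\end{align*}
The first bracket equals $\gamma\psi_t$ at a nearby point. The second is a linear interpolation error, so it equals $\frac12\gamma(1-\gamma)\psi_{yy}$ at a nearby point. The leading terms from \eqref{psi} cancel. Similarly, $(\gamma^2\m L^2\Psi^{k-1})_j$ equals $\gamma\psi_{yy}$ at a nearby point. So there is an absolute constant $A_0\ge1$ such that
\[
|e_j^k|\le A_0(1+\beta\phi),\qquad d_j^k\ge2\gamma\phi-A_0(1+\beta\phi).
\]
Choose $\beta=\gamma\kappa/(4A_0)$. Then
\begin{equation}\label{admiss}
d_j^k\ge\gamma\phi-A_0,\qquad|e_j^k|\le\frac\kappa4|d_j^k|+2A_0.
\end{equation}

The function $\psi$ vanishes unless $|y|<m$ and $|t|<m^2$. At each time, the supports of $x^k$, $e^k$ and $d^k$ thus lie in a common interval of fewer than $n$ integers. Summing over translates by $n\mathbb Z$ gives a pulse on the cycle with the same nonzero values. It lasts at most $n^2/(8\gamma)+5$ steps.

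At $j=k=0$ we have $u=\ln m\ge2$, and $m\ge\sqrt n$. Therefore $\phi\ge\frac12m^{\beta/2}\ln m$, and
\begin{equation}\label{peak}
d_0^0\ge\tfrac14\gamma n^{\beta/4}\ln n-A_0.
\end{equation}
For $j_0=\lfloor m/20\rfloor\ge n/160$ we have $\psi(j_0,0)\ge j_0^2$, while $\psi(0,0)=0$. In the pulse, $x_j^0=\psi(j-1,0)-\psi(j,0)$, so $|x_j^0|\ge j_0$ for some $j$. The average of $x^0$ is zero.

We also use the pulse in which $\Psi^0$ is a unit vector and all other $\Psi^k$ vanish. By \eqref{pot}, it has $\ninf{e^k}\le1$ and $\ninf{d^0}\ge1$. So it satisfies the second inequality in \eqref{admiss}, and it will supply the constant term in \eqref{low2}.

\subsubsection{Repeating the pulses}
From a time $k_0$ to be chosen, divide time into blocks of length $\lceil n^2/(4\gamma)\rceil$. Because $c\ge1-2\gamma/n^2$, the scale changes by a factor of at most $2$ within a block. Place the two pulses in alternate blocks. Multiply each by $\sigma s/(8A_0)$, where $s$ is the smallest scale in its block. This gives a solution $(\check x,\check e,\check d)$ of \eqref{lin} that starts from zero and satisfies
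\begin{equation}\label{slack}
|\check e_j^k|\le\tfrac14\big(\kappa|\check d_j^k|+\sigma s_k\big).
\end{equation}
The bound on $x^0$ in the first pulse shows that this solution satisfies \eqref{low1}. It satisfies \eqref{low2} by \eqref{peak} and the inequality $\max\{1,z-A_0\}\ge(1+z)/(A_0+2)$.

\subsubsection{Realization by one compressor}
It remains to make the errors a function of the compressor inputs. Start \eqref{lin} from the given initial point, with errors $e^k=\check e^k+s_k\Delta^k$, where $\ninf{\Delta^k}\le\epsilon$.

The matrix $\m P$ is normal, and its eigenvalues other than $1$ have squared modulus at most
\[
1-2\gamma(1-\gamma)\big(1-\cos(2\pi/n)\big)\le1-8\gamma/n^2<c.
\]
By linearity, $\ninf{d^k-\check d^k}/s_k$ and $\ninf{\Pi_R(x^k-\check x^k)}/s_k$ are therefore at most $B\epsilon+o(1)$ as $k\to\infty$. The $o(1)$ term comes from the initial point and does not depend on $k_0$. Take $\epsilon$ small and $k_0$ large. Then \eqref{low1} and \eqref{low2} persist, and \eqref{slack} gives
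\begin{equation}\label{final}
|e_j^k|\le\tfrac12\big(\kappa|d_j^k|+\sigma s_k\big)
\end{equation}
for $k\ge k_0$. For $k<k_0$, \eqref{final} holds because $\check e^k=0$.

By \eqref{lin}, $d^{k+1}$ is an invertible affine function of $\Delta^k$. We can thus choose each $\Delta^k$ outside finitely many hyperplanes so that the entries of $d^{k+1}/s_{k+1}$ are nonzero, distinct, and different from all earlier inputs. The entries of $d^0/s_0$ are distinct and nonzero by hypothesis.

Define $\cC_1(d_j^k/s_k)=(d_j^k+e_j^k)/s_k$ at these points, and $\cC_1(u)=u$ elsewhere. By \eqref{final}, $|\cC_1(u)-u|^2\le Cu^2+\sigma^2$ for every $u$. With this compressor, RCPP generates the trajectory just constructed. \qed

\end{document}
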